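# Robust Metric Learning Meets Global Guarantees: An $O((\log n)^{1-q/2})$-Approximation for the $\ell_{2,q}$ Ratio and the $q$-Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust semi-supervised metric learning maximizes a ratio of $\ell_{2,q}$ distances over cannot-links and must-links. Existing iterations for this nonconvex ratio guarantee only monotonicity or stationarity. We give a global guarantee for high-dimensional and kernelized data. For every fixed $1<q<2$, a deterministic polynomial-time algorithm comes within a factor $O((\log d)^{1-q/2})$ of the optimum, where $d$ is the number of cannot-links. No assumption is made on the links, so they may be adversarial. Equivalently, we approximate the extreme generalized eigenvalue of two graph $q$-Laplacians. The exponent interpolates between the $\sqrt{\log n}$ bound for Sparsest Cut at $q=1$ and exact spectral computation at $q=2$. For $q>2$ the same method gives $O((\log n)^{q/2-1})$ on $n$ points. The algorithm solves reweighted trace ratio problems and updates the weights using Hellinger distances between random walks. For $1<q<2$, no constant factor is possible under the Small-Set Expansion Hypothesis.

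## 1 Introduction

A learned metric should keep must-linked points close and cannot-linked points far apart. With squared distances this is a trace ratio problem, which can be solved globally (Xiang et al., 2008) but is sensitive to wrong links. Robust formulations therefore use smaller powers of the distances (Wang et al., 2014; Liu et al., 2019). Anonymous (n.d.) proposes the $\ell_{2,q}$ ratio with $0<q<2$ for high-dimensional data and analyzes a monotone iteration for it. That analysis concerns stationary points. It leaves open whether any efficient method can find a metric whose robust objective is close to the best possible.

This paper answers that question when the dimension exceeds the sample size, as it does for vectorized images and for Gaussian kernels. In this regime the task becomes a basic problem on graphs:

$$J^*=\max_{f\in\mathbb R^n}J(f),\qquad J(f)=\frac{N(f)}{D(f)}=\frac{\sum_{\{i,j\}\in\mathcal D}\omega_{ij}|f(i)-f(j)|^q}{\sum_{\{i,j\}\in\mathcal S}\omega_{ij}|f(i)-f(j)|^q}.\tag{1}$$

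Here $\mathcal S$ contains the $s$ must-links, $\mathcal D$ contains the $d$ cannot-links, and the weights $\omega$ are arbitrary positive rationals.

For $q\le1$, Eq. (1) is Sparsest Cut with general demands, and for $q=2$ it is an eigenvalue problem. In between, the standard semidefinite relaxation and the best embedding theorem for it give a factor $O((\log n)^{q/2})$. That bound gets worse as $q$ approaches the exactly solvable case. We obtain $O((\log d)^{1-q/2})$, which has a smaller exponent for every $1<q<2$.

Section 2 reviews earlier work and states the classical tools we use. Section 3 gives the algorithm and the main theorem. Section 4 proves the inequality behind it, and Section 5 completes the analysis. Section 6 discusses lower bounds. The contributions are:

- A polynomial-time global approximation for Eq. (1) for every fixed $1<q<\infty$, and hence for robust metric learning in high dimension (Theorem 3.4).
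- An inequality showing that one reweighted eigenvalue problem constrains the $q$-th power objective of all competitors at once (Theorem 4.3).
- Sharpness of that inequality for $q<2$, and conditional hardness of every constant factor (Section 6).

## 2 Related Work

### 2.1 Robust Metric Learning

For data $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, the objective of Anonymous (n.d.), with weights added, is

$$\max_{\mathbf W\in\mathbb R^{p\times r},\ \mathbf W^T\mathbf W=\mathbf I}\ \frac{\sum_{\mathcal D}\omega_{ij}\|\mathbf W^T(\mathbf x_i-\mathbf x_j)\|_2^q}{\sum_{\mathcal S}\omega_{ij}\|\mathbf W^T(\mathbf x_i-\mathbf x_j)\|_2^q}.\tag{2}$$

We put the cannot-links in the numerator, as in Eqs. (3) and (32) of that paper. For unrestricted data with $q=r=1$, this is zonotope containment, for which Eisenbrand et al. (2026) obtain the factor $O(\sqrt{p/\log p})$. That guarantee weakens as the dimension grows.

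### 2.2 Connection with Sparsest Cut and the $q$-Laplacian

For $0<q\le1$, the distance $|f(i)-f(j)|^q$ is a nonnegative combination of cut metrics (Deza & Laurent, 1997). Eq. (1) is then maximized by the indicator of a set. Following Arora et al. (2009) and Arora et al. (2008), Chang et al. (2025) gave an $O(\sqrt{\log n})$-approximation for this case. It remains to treat $q>1$.

If $\mathcal D$ contains all pairs with weight $1/n$, then $1/J^*$ is within a constant factor of the second eigenvalue of the graph $q$-Laplacian. This eigenvalue underlies nonlinear spectral clustering (Bühler & Hein, 2009), where it is computed by local iterations.

A global bound for $1<q<2$ follows from known results. Optimize over metrics whose $q$-th power is a squared Euclidean distance, which is a convex problem in the $q$-th powers. Then apply the embedding of Chang et al. (2025). This gives the factor $O((\log n)^{q/2})$ quoted above.

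Our exponent is the one in the theorem of Lewis (1978) on subspaces of $L_q$, with dimension replaced by entropy. It also appears in the nonlinear Lewis problem posed by Naor & Ren (2025). That problem concerns embedding a given subset of $L_q$, whereas our task is to find a good configuration.

### 2.3 Entropy and Riesz Transforms

We borrow two ideas. The first is that entropy controls the distance between random walks started at neighboring vertices (Benjamini et al., 2015). Gurel-Gurevich et al. (2026) use this principle to bound electrical flows.

The second is the obstacle decomposition of Ouyang et al. (2026), which proves weak-type bounds for Riesz transforms. It was extended to manifolds by Chen et al. (2026) and to graphs by Wang (2026). Lemma 4.1 is an adaptation of their argument. The steps that lead from these ideas to an algorithm are the weighted estimate of Lemma 4.2 and its use as feedback for multiplicative weights (Arora et al., 2012).

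### 2.4 An Analytic Framework

Let $\rho$ be a positive probability vector on $[n]$. Inner products and norms of functions on $[n]$ are taken with respect to $\rho$. Let $L$ be the Laplacian of a connected weighted graph, normalized to be self-adjoint for $\rho$. We let $L^{-1/2}$ vanish on constants.

Write $P_t=e^{-tL}$ and $Q_z=e^{-zL^{1/2}}$. Their symmetric kernels with respect to $\rho$ are $h_t$ and $k_z$, so that $P_tg(x)=\sum_y\rho(y)h_t(x,y)g(y)$. The subordination formula is

$$k_z=\int_0^\infty\eta_z(t)h_t\,dt,\qquad \eta_z(t)=\frac{z\,e^{-z^2/4t}}{2\sqrt\pi\,t^{3/2}},\qquad \int_0^\infty\eta_z(t)\,dt=\int_0^\infty z\,\eta_z(t)\,dz=1.\tag{3}$$

In particular, $Q_z$ is also a symmetric Markov semigroup. We use three classical facts. Constants $C_\alpha$ and $C_q$ depend only on their subscript and may change from line to line.

**(F1) Marcinkiewicz interpolation** (Stein, 1970a, Ch. I). A sublinear operator of weak type $(1,1)$ and strong type $(2,2)$ is of strong type $(\alpha,\alpha)$ for $1<\alpha<2$. Its norm is bounded in terms of $\alpha$ and the two endpoint constants only.

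**(F2) Maximal inequality.** For $\phi\ge0$ and $\tau>0$,
$$\rho\{\sup_zQ_z\phi>\tau\}\le2\|\phi\|_1/\tau.$$
The Hopf–Dunford–Schwartz theorem gives this with constant $1$ for the averages $t^{-1}\int_0^tP_{t'}\phi\,dt'$ (Stein, 1970b, Ch. III). It transfers to $Q_z$ because $\eta_z$ has a nonincreasing majorant of integral less than $2$.

**(F3) Littlewood–Paley–Stein inequality** (Stein, 1970b, Ch. IV, Theorem 10 and its dual form). If $g$ has mean zero and $1<\alpha<\infty$, then
$$\|g\|_\alpha\le C_\alpha\Big\|\Big(\int_0^\infty z\,|\partial_zQ_zg|^2dz\Big)^{1/2}\Big\|_\alpha.$$

## 3 Robust Metric Learning in High Dimension

### 3.1 Problem Formulation

**Lemma 3.1.** *Suppose the $\mathbf x_i$ are affinely independent and $r\le p-n+2$. Then Eq. (2) has value $J^*$, and every nonconstant $f$ can be converted into a feasible $\mathbf W$ with objective $J(f)$.*

*Proof.* For a standard Gaussian vector $\mathbf g$, the moment $\mathbb E|\langle\mathbf g,\mathbf v\rangle|^q$ is a fixed multiple of $\|\mathbf v\|_2^q$. So the objective at $\mathbf W$ equals $\mathbb EN(f)/\mathbb ED(f)\le J^*$, where $f(i)=\langle\mathbf g,\mathbf W^T\mathbf x_i\rangle$.

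Conversely, let $U$ be the span of the differences $\mathbf x_i-\mathbf x_j$. By affine independence, some $\mathbf w\in U$ satisfies $\langle\mathbf w,\mathbf x_i-\mathbf x_j\rangle=f(i)-f(j)$ for all $i,j$. Complete $\mathbf w/\|\mathbf w\|_2$ with $r-1$ orthonormal vectors from $U^\perp$, which has dimension $p-n+1$. □

The lemma also covers the kernel distance $\|\mathbf W^T(\Phi(\mathbf x_i)-\Phi(\mathbf x_j))\|_2$ for a Gaussian kernel. Distinct points have linearly independent features in an infinite-dimensional space, so no condition on $p$ or $r$ is needed.

From now on we assume that the must-link graph is connected and $d\ge1$. This loses nothing. If a cannot-link joins two components, the indicator of one of them has $D=0<N$. Otherwise both sums split over the components, and it suffices to solve each component separately.

### 3.2 Reweighted Trace Ratio Problems

Regard $\mathcal S$ and $\mathcal D$ as disjoint sets of links. Orient each link $e=\{i,j\}$ arbitrarily and write $\nabla_ef=f(i)-f(j)$. A *reweighting* is a pair $\sigma=(\sigma_{\mathcal S},\sigma_{\mathcal D})$ of positive probability vectors on $\mathcal S$ and $\mathcal D$. Define

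$$c_e=\omega_e^{2/q}\sigma_e^{1-2/q},\qquad \lambda(\sigma)=\max_f\frac{\sum_{\mathcal D}c_e(\nabla_ef)^2}{\sum_{\mathcal S}c_e(\nabla_ef)^2}.\tag{4}$$

Thus $\lambda(\sigma)$ is an ordinary generalized eigenvalue. On either set of links, Hölder's inequality gives, for $y_e\ge0$,

$$\Big(\sum_e\omega_ey_e^{q/2}\Big)^{2/q}=\begin{cases}\inf_\sigma\sum_ec_ey_e,&q<2,\\ \sup_\sigma\sum_ec_ey_e,&q>2.\end{cases}\tag{5}$$

The *inner* links $\mathcal I$ and the *outer* links $\mathcal O$ are

$$(\mathcal I,\mathcal O)=(\mathcal D,\mathcal S)\ \text{ if }q<2,\qquad(\mathcal I,\mathcal O)=(\mathcal S,\mathcal D)\ \text{ if }q>2.$$

For a Gram matrix $\mathbf Y\succeq0$, put $Y_e=Y_{ii}+Y_{jj}-2Y_{ij}$. Define $N(\mathbf Y)$, $D(\mathbf Y)$ and $J(\mathbf Y)$ by replacing $|\nabla_ef|^q$ with $Y_e^{q/2}$. Once the outer weights are fixed, the remaining problem is convex.

**Lemma 3.2.** *Given $\sigma_{\mathcal O}$, one can compute in polynomial time a vector $\sigma_{\mathcal I}$ with entries at least $1/(2|\mathcal I|)$ and a matrix $\mathbf Y\succeq0$ such that $\lambda(\sigma)\le8J(\mathbf Y)^{2/q}$.*

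*Proof.* Let $\lambda^*=\inf_{\sigma_{\mathcal I}}\lambda(\sigma)$ and
$$\mathcal Y=\Big\{\mathbf Y\succeq0:\ \mathbf Y\mathbf 1=0,\ \sum_{\mathcal O}c_eY_e=1\Big\}.$$

If $q<2$, then $\mathcal Y$ is compact and $\lambda(\sigma)=\max_{\mathcal Y}\sum_{\mathcal D}c_eY_e$. The sum is convex in $\sigma_{\mathcal D}$ and linear in $\mathbf Y$. The minimax theorem and Eq. (5) give $\lambda^*=\max_{\mathcal Y}N(\mathbf Y)^{2/q}$. Eq. (5) also gives $D\le1$ on $\mathcal Y$.

If $q>2$, then $1/\lambda(\sigma)=\min_{\mathcal Y}\sum_{\mathcal S}c_eY_e$. The sum is concave and continuous in $\sigma_{\mathcal S}$ on the closed simplex. The same reasoning gives $1/\lambda^*=\min_{\mathcal Y}D(\mathbf Y)^{2/q}$, and $N\ge1$ on $\mathcal Y$.

In both cases, solving a convex program over $\mathcal Y$ within a factor $2$ gives $J(\mathbf Y)^{2/q}\ge\lambda^*/2$. Averaging $\sigma_{\mathcal I}$ with the uniform vector increases $\lambda$ by a factor at most $2^{|1-2/q|}\le2$. So solving the convex program in $\sigma_{\mathcal I}$ within a factor $2$, under the stated lower bound on its entries, gives $\lambda(\sigma)\le4\lambda^*$.

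By connectivity, the optimal values and their reciprocals, and the norms of the optimal matrices, are at most exponential in a polynomial of the input length. The ellipsoid method therefore solves both programs in polynomial time (Grötschel et al., 1988). □

### 3.3 Algorithm to Solve Eq. (1)

The nonconvexity lies in the choice of $\sigma_{\mathcal O}$. We update these weights using random walks on the must-link graph.

Fix a reweighting $\sigma$ and write $\lambda=\lambda(\sigma)$. Set $b_e=c_e$ on $\mathcal S$ and $b_e=c_e/\lambda$ on $\mathcal D$. For a set $E$ of links, let $\mathcal E_E(f)=\sum_{e\in E}b_e(\nabla_ef)^2$. Define

$$\rho(x)=\Big(1-\frac1n\Big)\frac12\sum_{e\in\mathcal I,\ e\ni x}\sigma_e+\frac1{n^2},\qquad Lf(x)=\frac1{\rho(x)}\sum_{\{x,y\}\in\mathcal S}b_{xy}\big(f(x)-f(y)\big).\tag{6}$$

By Eq. (4), for every $f$,

$$\max\{\mathcal E_{\mathcal I}(f),\mathcal E_{\mathcal O}(f)\}=\mathcal E_{\mathcal S}(f)=\|L^{1/2}f\|_2^2.\tag{7}$$

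For $e=\{i,j\}\in\mathcal O$, define

$$\delta_e(t)=\sum_x\rho(x)\Big(\sqrt{h_t(x,i)}-\sqrt{h_t(x,j)}\Big)^2,\qquad\Gamma_e^2=\int_0^\infty\delta_e(t)\,dt,\qquad\theta_e=\frac{b_e\Gamma_e^2}{\sigma_e}.\tag{8}$$

Here $\delta_e(t)$ is the squared Hellinger distance between the walks started at $i$ and at $j$. Thus $\Gamma_e^2>0$ measures how long the two walks remain distinguishable. We call $\theta_e$ the *score* of $e$. The average score is only logarithmic.

**Lemma 3.3.** *Let $H=2+\ln(2|\mathcal I|)$. Then $\sum_{\mathcal O}\sigma_e\theta_e\le H/4$.*

*Proof.* Fix $x$ and write $u_t=h_t(x,\cdot)$. The quantity $\langle u_t,\ln u_t\rangle$ starts at $\ln(1/\rho(x))$ and tends to $0$. Since $(a-a')(\ln a-\ln a')\ge4(\sqrt a-\sqrt{a'})^2$, Eq. (7) gives

$$-\frac{d}{dt}\langle u_t,\ln u_t\rangle=\sum_{\mathcal S}b_e\,\nabla_eu_t\,\nabla_e\ln u_t\ \ge\ 4\,\mathcal E_{\mathcal S}(\sqrt{u_t})\ \ge\ 4\,\mathcal E_{\mathcal O}(\sqrt{u_t}).$$

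Integrating in $t$ and averaging over $x$ yields
$$4\sum_{\mathcal O}b_e\Gamma_e^2\le\sum_x\rho(x)\ln\frac1{\rho(x)}.$$
The vector $\rho$ is a mixture of a distribution on at most $2|\mathcal I|$ points and the uniform distribution, the latter with weight $1/n$. Its entropy is therefore at most $\ln2+\ln(2|\mathcal I|)+(\ln n)/n\le H$. □

**Algorithm 1** Robust metric learning with Hellinger reweighting.

> **Input:** $\mathcal S$, $\mathcal D$, $\omega$.
>
> **Initialization:** $m=|\mathcal O|$, $K=\lceil m\ln(2m)\rceil$, and $y_e=1$ for $e\in\mathcal O$.
>
> **For** $k=1,\dots,K$:
> 1. Set $\sigma_e=\frac12\big(y_e/\sum_{e'}y_{e'}+1/m\big)$ for $e\in\mathcal O$.
> 2. Obtain $\sigma_{\mathcal I}$ and $\mathbf Y_k$ from Lemma 3.2.
> 3. Compute numbers $\hat\theta_e^{\,k}$ with $\theta_e\le\hat\theta_e^{\,k}\le2\theta_e+1$.
> 4. Update $y_e\leftarrow y_e\big(1+\hat\theta_e^{\,k}/(2mH)\big)$.
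>
> **Output:** Take the $\mathbf Y_k$ with the largest objective and write it as the Gram matrix of $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^n$. Return the best $f(i)=\langle\boldsymbol\varepsilon,\mathbf v_i\rangle$, where $\boldsymbol\varepsilon$ ranges over a $2\lceil q\rceil$-wise independent family of sign vectors.

**Theorem 3.4 (Main theorem).** *Fix a rational $q>1$ with $q\ne2$. Algorithm 1 runs in deterministic polynomial time and returns $f$ with*

$$J(f)\ \ge\ \frac{J^*}{C_q(\ln2d)^{1-q/2}}\quad\text{if }q<2,\qquad\qquad J(f)\ \ge\ \frac{J^*}{C_q(\ln2s)^{q/2-1}}\quad\text{if }q>2.$$

*Under the hypothesis of Lemma 3.1, the same guarantees hold for Eq. (2).*

This gives a worst-case guarantee under mismatched links. Let $1<q<2$, and normalize the weights of each link set to sum to one. Suppose some two-class labeling cuts must-links of weight at most $\epsilon$ and cannot-links of weight at least $1/2$. Then the learned metric satisfies $D\le C_q\,\epsilon\,(\ln2d)^{1-q/2}N$, however the wrong links were chosen.

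## 4 A Global Certificate

Throughout this section, $\sigma$ is an arbitrary reweighting. We compare both sides of Eq. (1) with $\|L^{1/2}f\|_q$. On the inner links the comparison costs only a constant.

**Lemma 4.1.** *For $e\in\mathcal I$, let $(Rg)_e=\sqrt{b_e/\sigma_e}\;\nabla_eL^{-1/2}g$. For $1<\alpha<2$,*
$$\|Rg\|_{L_\alpha(\sigma_{\mathcal I})}\le C_\alpha\|g\|_\alpha.$$

*Proof.* By Eq. (7), $\|Rg\|_{L_2(\sigma_{\mathcal I})}\le\|g\|_2$. By (F1), it suffices to prove

$$\sigma_{\mathcal I}\{|Rg|>\tau\}\le5\|g\|_1/\tau.\tag{9}$$

This is trivial if $\tau\le\|g\|_1$, so assume $\tau>\|g\|_1$. Let $u$ minimize

$$\tfrac12\langle L^{1/2}u,u\rangle-\langle g,u\rangle+\tau\|u\|_1.$$

A minimizer exists because the quadratic term is positive definite on mean-zero functions and $\tau>|\langle g,1\rangle|$. Put $g_0=g-L^{1/2}u$ and $\Omega=\{u\ne0\}$. The optimality condition says that $|g_0|\le\tau$ everywhere and $g_0=\tau\operatorname{sign}u$ on $\Omega$.

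Let $v=\operatorname{sign}g_0$. If $u(x)>u(y)$, then $v(x)=1$ or $v(y)=-1$, so $v(x)\ge v(y)$. Hence

$$\langle L^{1/2}u,v\rangle=\lim_{z\downarrow0}\frac1{2z}\sum_{x,y}\rho(x)\rho(y)k_z(x,y)\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)\ge0.$$

It follows that $\|g_0\|_1=\langle g,v\rangle-\langle L^{1/2}u,v\rangle\le\|g\|_1$. Therefore

$$\rho(\Omega)\le\|g\|_1/\tau,\qquad\|g_0\|_2^2\le\tau\|g\|_1.$$

The functions $L^{-1/2}g$ and $L^{-1/2}g_0+u$ differ by a constant. So $Rg=Rg_0$ on every link with no endpoint in $\Omega$. By Eq. (6), the remaining links have $\sigma_{\mathcal I}$-measure at most $4\rho(\Omega)$. Chebyshev's inequality gives
$$\sigma_{\mathcal I}\{|Rg_0|>\tau\}\le\|g_0\|_2^2/\tau^2\le\|g\|_1/\tau.$$
Adding the two bounds proves Eq. (9). □

On the outer links the comparison also costs a constant, provided that we change the measure to $\mu_e=b_e\Gamma_e^2$. For $\zeta\in\mathbb R^{\mathcal O}$, define the mean-zero function $\operatorname{div}\zeta$ by

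$$\langle\operatorname{div}\zeta,g\rangle=\sum_{\mathcal O}b_e\Gamma_e\zeta_e\nabla_eg\qquad\text{for all }g.\tag{10}$$

**Lemma 4.2.** *For $1<\alpha<2$,*
$$\|L^{-1/2}\operatorname{div}\zeta\|_\alpha\le C_\alpha\|\zeta\|_{L_\alpha(\mu)}.$$

*Proof.* Define the sublinear operator

$$G\zeta(x)=\Big(\int_0^\infty z\,|Q_z\operatorname{div}\zeta(x)|^2dz\Big)^{1/2}.$$

Since $\partial_zQ_zL^{-1/2}\operatorname{div}\zeta=-Q_z\operatorname{div}\zeta$, fact (F3) bounds the left side of the lemma by $C_\alpha\|G\zeta\|_\alpha$. By (F1), it remains to prove two endpoint estimates for $G$.

*Strong type $(2,2)$.* By Cauchy–Schwarz and Eq. (7),

$$\langle L^{-1/2}\operatorname{div}\zeta,g\rangle\le\|\zeta\|_{L_2(\mu)}\,\mathcal E_{\mathcal O}(L^{-1/2}g)^{1/2}\le\|\zeta\|_{L_2(\mu)}\|g\|_2.$$

The spectral theorem then gives $\|G\zeta\|_2=\frac12\|L^{-1/2}\operatorname{div}\zeta\|_2\le\frac12\|\zeta\|_{L_2(\mu)}$.

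*Weak type $(1,1)$.* Let $M=\|\zeta\|_{L_1(\mu)}$ and

$$\phi(y)=\frac1{\rho(y)}\sum_{e\in\mathcal O,\ e\ni y}\mu_e|\zeta_e|,\qquad\psi(x)=\sum_{\mathcal O}b_e|\zeta_e|\int_0^\infty z\,\big(\nabla_e\sqrt{k_z(x,\cdot)}\big)^2dz.$$

Clearly $\|\phi\|_1=2M$. The function $(\sqrt a-\sqrt{a'})^2$ is jointly convex. So Jensen's inequality and Eq. (3) give

$$\sum_x\rho(x)\int_0^\infty z\,\big(\nabla_e\sqrt{k_z(x,\cdot)}\big)^2dz\le\int_0^\infty\!\!\int_0^\infty z\,\eta_z(t)\,\delta_e(t)\,dt\,dz=\Gamma_e^2.$$

Thus $\|\psi\|_1\le M$.

Now take $g=k_z(x,\cdot)$ in Eq. (10), and use $|a-a'|\le\sqrt{2(a+a')}\,|\sqrt a-\sqrt{a'}|$. Cauchy–Schwarz yields

$$|Q_z\operatorname{div}\zeta(x)|^2\le\Big(2\sum_{e=\{i,j\}\in\mathcal O}\mu_e|\zeta_e|\big(k_z(x,i)+k_z(x,j)\big)\Big)\Big(\sum_{\mathcal O}b_e|\zeta_e|\big(\nabla_e\sqrt{k_z(x,\cdot)}\big)^2\Big).$$

The first factor equals $2Q_z\phi(x)$. Integrating against $z\,dz$ gives the pointwise bound

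$$(G\zeta)^2\le2\,\psi\,\sup_zQ_z\phi.$$

By (F2) and Markov's inequality,

$$\rho\{G\zeta>\tau\}\le\rho\{\sup_zQ_z\phi>\tau\}+\rho\{\psi>\tau/2\}\le6M/\tau.\qquad\square$$

Together, the two lemmas turn the quadratic inequality in Eq. (4) into an inequality for $q$-th powers.

**Theorem 4.3.** *For every reweighting $\sigma$ and every $f\in\mathbb R^n$,*

$$N(f)\le C_q\,\lambda^{q/2}\sum_{\mathcal S}\theta_e^{1-q/2}\,\omega_e|\nabla_ef|^q\qquad\text{if }1<q<2,\tag{11}$$

$$\sum_{\mathcal D}\theta_e^{1-q/2}\,\omega_e|\nabla_ef|^q\le C_q\,\lambda^{q/2}D(f)\qquad\text{if }q>2.\tag{12}$$

*Both inequalities remain true if the scores are increased.*

*Proof.* Let $\tilde\omega_e=b_e^{q/2}\sigma_e^{1-q/2}$. This equals $\omega_e$ on $\mathcal S$ and $\lambda^{-q/2}\omega_e$ on $\mathcal D$. Direct substitution gives

$$\|RL^{1/2}f\|_{L_q(\sigma_{\mathcal I})}^q=\sum_{\mathcal I}\tilde\omega_e|\nabla_ef|^q,\qquad\|\nabla f/\Gamma\|_{L_q(\mu)}^q=\sum_{\mathcal O}\theta_e^{1-q/2}\tilde\omega_e|\nabla_ef|^q.\tag{13}$$

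Suppose $q<2$. Then $\mathcal O=\mathcal S$, so $\operatorname{div}(\nabla f/\Gamma)=Lf$. Lemmas 4.1 and 4.2 with $\alpha=q$ give

$$\|RL^{1/2}f\|_{L_q(\sigma_{\mathcal I})}\le C_q\|L^{1/2}f\|_q\le C_q\|\nabla f/\Gamma\|_{L_q(\mu)}.$$

By Eq. (13), this is Eq. (11).

Suppose $q>2$, and let $\alpha=q/(q-1)<2$. Now $\mathcal I=\mathcal S$, so for every $g$,

$$\langle L^{1/2}f,g\rangle=\sum_{\mathcal S}\sigma_e(RL^{1/2}f)_e(Rg)_e\le C_q\,D(f)^{1/q}\|g\|_\alpha,$$

by Hölder's inequality and Lemma 4.1. Hence $\|L^{1/2}f\|_q\le C_qD(f)^{1/q}$. For every $\zeta$, Lemma 4.2 then gives

$$\sum_{\mathcal D}\mu_e\zeta_e\frac{\nabla_ef}{\Gamma_e}=\langle L^{-1/2}\operatorname{div}\zeta,L^{1/2}f\rangle\le C_q\|\zeta\|_{L_\alpha(\mu)}D(f)^{1/q}.$$

By duality, $\|\nabla f/\Gamma\|_{L_q(\mu)}\le C_qD(f)^{1/q}$, which is Eq. (12). The last assertion follows from the sign of $1-q/2$. □

## 5 Convergence Analysis

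In each round, the scores are small on average over the links. We show that for each link, they are also small on average over the rounds.

*Proof of Theorem 3.4.*

**Averaged scores.** Lemma 3.3 and $H\ge2$ give $\sum_{\mathcal O}\sigma_e\hat\theta_e^{\,k}\le H/2+1\le H$. By Step 1, this implies

$$\hat\theta_e^{\,k}\le2mH,\qquad\sum_ey_e\hat\theta_e^{\,k}\le2H\sum_ey_e.$$

So each round multiplies $\sum_ey_e$ by at most $1+1/m$. Let $\bar\theta_e=K^{-1}\sum_k\hat\theta_e^{\,k}$. Since $1+x\ge2^x$ on $[0,1]$, the final weights satisfy

$$2^{K\bar\theta_e/(2mH)}\le y_e\le m\exp(K/m)\le\exp(2K/m).$$

Hence $\bar\theta_e\le4H/\ln2\le6H$ for every $e\in\mathcal O$.

**Global bound.** Let $\mathbf Y$ be the selected matrix. By Lemma 3.2, every round has $\lambda^{q/2}\le8^{q/2}J(\mathbf Y)$. Apply Theorem 4.3 with the scores $\hat\theta^{\,k}$ and average over $k$.

If $q<2$, the function $\theta^{1-q/2}$ is concave and increasing, so its average on each link is at most $(6H)^{1-q/2}$. If $q>2$, it is convex and decreasing, so its average is at least $(6H)^{1-q/2}$. In both cases,

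$$N(f)\le C_q\,H^{|1-q/2|}\,J(\mathbf Y)\,D(f)\qquad\text{for all }f.\tag{14}$$

Here $H=O(\ln2d)$ for $q<2$ and $H=O(\ln2s)$ for $q>2$.

**Rounding.** The moments of $\langle\boldsymbol\varepsilon,\mathbf v\rangle$ of orders $2$, $4$ and $2\lceil q\rceil$ agree with those for independent signs. Khintchine's and Hölder's inequalities therefore give

$$C_q^{-1}\|\mathbf v\|_2^q\le\mathbb E|\langle\boldsymbol\varepsilon,\mathbf v\rangle|^q\le C_q\|\mathbf v\|_2^q.$$

Thus $\mathbb EN(f)/\mathbb ED(f)\ge J(\mathbf Y)/C_q$, and some member of the family attains this ratio. With Eq. (14), this proves the approximation bounds.

**Running time.** There is a suitable sign family of size $n^{O(q)}$ (Alon et al., 1986), so only Step 3 needs justification. By the convexity used in Lemma 4.2, $\delta_e(t)$ is nonincreasing. Hence

$$\Gamma_e^2\le\sum_{j\in\mathbb Z}2^j\delta_e(2^j)\le2\Gamma_e^2.$$

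Let $\gamma$ be the least positive eigenvalue of $L$. Since $\rho\ge n^{-2}$,
$$\delta_e(t)\le\|h_t(\cdot,i)-h_t(\cdot,j)\|_1\le\min\{2,\ 2n\exp(-\gamma t)\}\qquad(e=\{i,j\}).$$
The numbers $1/\gamma$, $\|L\|$ and $b_e/\sigma_e$ are at most exponential in a polynomial of the input length. So polynomially many terms of the sum, each computed to polynomially many bits by scaling and squaring, give a valid $\hat\theta_e^{\,k}$. It can be chosen as a multiple of $1/2$, which keeps the bit length of $y$ polynomial. □

## 6 Lower Bounds

### 6.1 Toy Example

The logarithmic loss in Eq. (11) is necessary. Take the cube $\{0,1\}^\ell$, with its edges as must-links and its antipodal pairs as cannot-links. Give each link set uniform weights summing to one, and let $\sigma=\omega$, so that $c=\omega$.

A Walsh character of degree $j$ has quadratic ratio $\ell/j$ if $j$ is odd, and $0$ if $j$ is even. Hence $\lambda=\ell$. A coordinate function has

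$$J=\ell=\lambda^{q/2}(\log_22d)^{1-q/2}.$$

By symmetry all scores are equal. So Eq. (11) and Lemma 3.3 are both sharp up to constants.

### 6.2 Hardness of Constant Factors

For a graph with edge weights summing to one, let $\operatorname{vol}(x)$ be half the weighted degree of $x$. Raghavendra et al. (2012) prove the following under the Small-Set Expansion Hypothesis. There is $\beta>0$ such that, for arbitrarily small $\epsilon>0$, it is NP-hard to distinguish these two cases:

- **Yes:** some set of volume $1/2$ has cut weight at most $2\epsilon$.
- **No:** every set with volume in $(0.1,0.9)$ has cut weight at least $\beta\sqrt\epsilon$.

Standard Cheeger rounding (see Bühler & Hein, 2009) transfers this gap to Eq. (1).

**Proposition 6.1.** *Under this hypothesis, for fixed $1<q<2$, finding a solution of Eq. (1) within any constant factor $A$ of the optimum is NP-hard.*

*Proof.* Start with $U$ equal to the vertex set. While $\operatorname{vol}(U)\ge0.8$, run the $A$-approximation on the following instance. The must-links are the edges inside $U$. The cannot-links are all pairs in $U$, with weights $\operatorname{vol}(x)\operatorname{vol}(y)$.

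In the Yes case $J^*\ge0.09/(2\epsilon)$, so we obtain $f$ with $D(f)=O(A\epsilon)N(f)$ and $N(f)>0$. Shift $f$ so that $0$ is a volume-weighted median on $U$. Put $M=\sum_U\operatorname{vol}(x)|f(x)|^q$, so that $N(f)\le2M$. For $g=\operatorname{sign}(f)|f|^q$, Hölder's inequality gives

$$\sum_{\mathcal S}\omega_e|\nabla_eg|\le q\,D(f)^{1/q}(2M)^{1-1/q}=O\big((A\epsilon)^{1/q}\big)M.$$

Integrating over thresholds $\tau>0$ gives a nonempty set $B$, of the form $\{g>\tau\}$ or $\{g<-\tau\}$, whose cut inside $U$ has weight $O((A\epsilon)^{1/q})\operatorname{vol}(B)$. Also $\operatorname{vol}(B)\le\operatorname{vol}(U)/2$. Remove $B$ from $U$ and repeat.

At termination $\operatorname{vol}(U)\in[0.4,0.8)$, and $U$ has cut weight $O((A\epsilon)^{1/q})$. Since $q<2$, this is below $\beta\sqrt\epsilon$ for small $\epsilon$. No such set exists in the No case. □

## 7 Conclusion

For high-dimensional or kernelized data and $1<q<2$, the robust $\ell_{2,q}$ ratio can be optimized within $O((\log d)^{1-q/2})$ in polynomial time, for arbitrary links. Together with the Sparsest Cut bound for $q\le1$, this gives a global guarantee over the whole robust range $0<q<2$. The same theorem approximates the second eigenvalue of the graph $q$-Laplacian for every fixed $q>1$.

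The guarantee concerns the training objective, and our constant $C_q$ is not bounded as $q\to1$. Proposition 6.1 excludes constant factors, but it does not show that the exponent $1-q/2$ is optimal among all algorithms.

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

Anonymous. Robust semi-supervised metric learning meets with high dimensionality. Manuscript under double-blind review, n.d.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *Journal of the AMS*, 21, 2008.

S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56, 2009.

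I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

T. Bühler and M. Hein. Spectral clustering based on the graph $p$-Laplacian. In *ICML*, 2009.

A. Chang, A. Naor, and K. Ren. Optimal rounding for sparsest cut. In *STOC*, 2025.

R. Chen, R. Jiang, B. Li, and H.-Q. Li. The Coulhon–Duong conjecture for the Riesz transform on complete Riemannian manifolds. arXiv:2609.23503, 2026.

M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

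D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

K. Liu, L. Brand, H. Wang, and F. Nie. Learning robust distance metric with side information via ratio minimization of orthogonally constrained $\ell_{2,1}$-norm distances. In *IJCAI*, 2019.

A. Naor and K. Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. arXiv:2502.10543, 2025.

Y. Ouyang, D. Spector, and C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.

P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970a.

E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970b.

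H. Wang, F. Nie, and H. Huang. Robust distance metric learning via simultaneous $\ell_1$-norm minimization and maximization. In *ICML*, 2014.

Z. Wang. Endpoint Riesz transforms on normalized graphs. arXiv:2609.28531, 2026.

S. Xiang, F. Nie, and C. Zhang. Learning a Mahalanobis distance metric for data clustering and classification. *Pattern Recognition*, 41, 2008.
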